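# Trefoil: Secure Aggregation of Sparsified Updates with Optimal Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-$k$ sparsification shortens the updates that clients send in federated learning (FL), but both the retained values and their positions must be hidden. The Clover system of Xu, Zheng and Hua does this with three servers. To add $n$ vectors of dimension $d$ with $k$ non-zero entries each, its servers exchange $O(nd)$ field elements, as many as if the vectors were dense.

We present Trefoil, which computes the same sum in the same setting with $O(nk+d)$ field elements. An element needs only enough bits to hold an index, so the cost is linear in the bit length of the input and output. Earlier methods lose a logarithmic factor through secure sorting, or a security-parameter factor through distributed point functions. Our main tool sorts $m$ secret-shared keys whose values form an interval with $O(m\log m)$ bits of communication, where secure radix sort uses $O(m\log^2 m)$. Security against a malicious server adds polylogarithmically many security-parameter-length words. Lower bounds show that the total communication is optimal up to a constant factor when $nk\ge d$, and that a perfectly private variant is optimal for all $n,k,d$. Apart from six seed lengths, each upload is within four bits per entry of the minimum.

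## 1 Introduction

In federated learning, clients train a common model by repeatedly sending updates to be summed. With top-$k$ sparsification, a client keeps only the $k$ largest of the $d$ coordinates of its update. The positions it keeps depend on its data and can expose that data [2]. Secure aggregation must therefore add vectors whose supports are different and secret.

Xu, Zheng and Hua [1] solve this problem with three servers, at most one of them corrupted. Let $n$ be the number of clients in a training round, $w$ the bit length of a field element, and $\kappa$ the length of a seed. The main theorem on their system, Clover, gives an upload of $(8k+6)w+10\kappa$ bits per client and inter-server communication of $O(nd)$ field elements. The second bound does not benefit from sparsity, because each update is expanded to length $d$ before it is added.

Other known methods use sparsity at a price. Distributed point functions [3, 4] make each index cost about $\kappa\log d$ bits of upload. Sorting the index–value pairs with three-party radix sort [5] makes each index cost about $\log^2 d$ bits between the servers. The index itself has only $\log d$ bits.

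We propose Trefoil, whose overhead is constant. It starts from a simple fact: in any set of keys, at least half agree on the next bit. The servers can reveal a random subset of exactly half the keys, all agreeing on that bit, without learning the bit or its frequency. This takes $O(1)$ bits of communication per key, and the keys do not move. Repeating the step groups short keys into a few public blocks of equal keys. We use these blocks to find exact quantiles of longer keys, and then sort by a recursion whose costs decrease geometrically.

Our contributions are as follows.

- We reduce inter-server communication from $O(nd)$ to $O(nk+d)$ field elements, a factor of order $\min(n,d/k)$. The sum is exact for every input, and nothing about the supports or their overlaps leaks.
- We obtain security with abort against a malicious server for an additive $O(\kappa\log^2(nk+d))$ bits.
- Using standard encodings, we reduce the upload to $k(w+\lceil\log(d/k)\rceil+2)+6\kappa$ bits. With Clover's 61-bit field and density 1%, this is 70 bits per entry instead of 488.
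- We prove matching lower bounds.

The improvement concerns the communication part of Clover's theorem. The training algorithm is unchanged, and we claim no sharper noise calibration or convergence rate. Trefoil uses polylogarithmically many rounds of server interaction, where Clover uses a constant number. Its server-side constants are large, and we report no implementation.

## 2 Related Work

Clover [1] is the closest work, and we adopt its system model and training loop. Kato et al. [2] protect top-$k$ updates with trusted hardware. Distributed point functions [3] and their block-sparse extension PREAMBLE [4] need only two servers and little interaction. For arbitrary supports, however, their uploads have $O(k(w+\kappa\log d))$ bits. Tang, Zhu and Tang [6] obtain short masked inputs in a decentralized setting by sharing $d\times d$ permutation matrices offline. Bell et al. [7] compute sparse histograms while allowing differentially private leakage to the servers.

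Another line of work aggregates by sorting and scanning, as in GraphSC [8] and secure group-by [9]. Our outermost step follows this pattern, and our contribution lies in the sort. The radix sort of Asharov et al. [5] uses $O(m\ell\log m)$ bits for $m$ keys of $\ell$ bits. The recent protocol of Mağara et al. [10] follows the same template. The counting protocols of SafeStats [11] pay for the whole key domain once per item. Linear-cost secure merging [13] handles two lists, but a merge tree on $n$ lists has $\log n$ levels. Distributed ORAM [14] has superconstant overhead per access. The principle of shuffling first and then revealing data with a known distribution is due to earlier work, notably Hamada et al. [12].

For malicious security, we adapt the distributed zero-knowledge method of Boneh et al. [15] and Boyle et al. [16], with inner-product folding in the style of Bootle et al. [17]. We give the full argument because our protocol also contains permutations and intermediate openings.

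## 3 Background

Logarithms are to base 2, and $[m]=\{0,\dots,m-1\}$. Server indices are taken modulo 3.

### 3.1 Replicated Secret Sharing

A replicated sharing [19] of a field element is a decomposition $x=x_0+x_1+x_2$ in which server $S_j$ holds $x_j$ and $x_{j+1}$. We call the pair $\{S_{j-1},S_j\}$, which holds $x_j$, *side $j$*. Side $j$ has a random tape $R_j$ unknown to the third server. As in Clover, tapes are expanded from $\kappa$-bit seeds by a pseudorandom generator (PRG). We share values over $\mathbb Z_p$, and indices bit by bit over $\mathbb F_2$.

Affine operations are local. A value known to one side is shared by setting the other two shares to zero. There are two interactive operations.

- **Deal.** For $S_j$ to share a value $z$, side $j+1$ draws a fresh pad $\rho$, and $S_j$ sends $\mu=z-\rho$ to $S_{j-1}$. The shares are $(z_j,z_{j+1},z_{j+2})=(\mu,\rho,0)$.
- **Open.** Each server receives its missing share from both holders and aborts if the copies differ.

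To multiply $x$ and $y$, each $S_j$ deals $x_jy_j+x_jy_{j+1}+x_{j+1}y_j$, and the three results are added. A Boolean circuit thus costs $O(1)$ bits per gate and one round per layer.

### 3.2 Permutation

Suppose side $j$ knows a permutation $\pi_j$. To apply it to a shared vector $x$, side $j$ computes $\pi_j(x_j)$, server $S_j$ deals $\pi_j(x_{j+1})$, and server $S_{j-1}$ deals $\pi_j(x_{j-1})$. The results are added.

A *hidden permutation* is $\pi=\pi_0\circ\pi_1\circ\pi_2$, with $\pi_j$ drawn uniformly from $R_j$ [20, 5]. It is uniform in the view of any one server. Applying $\pi$ or $\pi^{-1}$ to $m$ records of $b$ bits costs $O(mb)$ bits and three rounds. In particular, permuting $m$ single bits costs $O(m)$ bits.

To *route* records by their tags, the servers apply a fresh hidden permutation, open the tags, and arrange the records locally by tag. We route only when the multiset of tags is known in advance. The opened list is then a uniformly random arrangement of that multiset.

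A *program* consists of affine operations, Boolean gates, hidden permutations and openings. Its wiring may depend on earlier opened values. It is *oblivious* if, for uniform hidden permutations, the list of opened values has the same efficiently samplable distribution on all admissible inputs. A *stage* is a set of openings performed in parallel.

## 4 Problem Statement

### 4.1 System Model

Each of $n$ clients holds a vector $\boldsymbol x^{(i)}\in\mathbb Z_p^d$ with at most $k$ non-zero entries. Here $p$ is prime, $d\ge2$, and $1\le k\le d$. Our $n$ is the number $|\mathcal P^t|$ of sampled clients in [1]. The servers must obtain a replicated sharing of $\sum_i\boldsymbol x^{(i)}$. We write
$$w=\lceil\log p\rceil,\qquad N=nk+d,\qquad W=N(w+\log d).$$
Clover stores indices as field elements, so that $p\ge d$ and $W\le 2Nw$. Our construction works for every prime $p$.

### 4.2 Threat Model and Security Guarantees

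Channels are private, authenticated and synchronous. A polynomial-time, rushing adversary statically corrupts one server $S_c$ and may deviate arbitrarily. As in [1], clients follow the protocol. A server that misses an expected message aborts, and a server that has aborted sends nothing further.

**Definition 1 (Functionality $\mathcal F_{\rm agg}$).** The functionality receives the clients' vectors. The adversary supplies shares $c$ and $c+1$ of the output and names the honest servers that are to abort. The functionality sets share $c+2$ so that the three shares add up to $\sum_i\boldsymbol x^{(i)}$, and gives each remaining honest server its two shares. It sends nothing to the adversary.

## 5 Secure Sparse Vector Aggregation with Linear Communication

### 5.1 Design Rationale

**Strawman approach.** The servers could insert a zero-valued marker for every coordinate, sort the pairs by index, and add the values in each run. Every step except the sort has linear cost. Radix sort makes $\log d$ passes, and each pass computes a position of about $\log d$ bits for every record.

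**Our insight.** To process one bit of the keys, the servers need not compute positions. They can instead reveal a partition of the shuffled records, provided that its shape is fixed in advance. The partition into zeros and ones has a data-dependent shape. The partition into a half on which the bit is constant and a remaining half does not.

This handles keys whose length is a small fraction of $\log d$. A constant number of such short-key passes then divides the records into many buckets of exactly equal size. Because of the markers, the keys in each bucket form an interval. Keys therefore shrink along with the buckets, and each level of the recursion is cheaper than the one before.

**Table 1.** Costs in bits for $p\ge d$. The two middle rows give semi-honest costs.

| Approach | Upload per client | Between servers | Rounds |
|---|---|---|---|
| Clover [1] | $(8k+6)w+10\kappa$ | $O(ndw)$ | $O(1)$ |
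| Point functions [3, 4] | $O(k(w+\kappa\log d))$ | $O(dw)$ | $O(1)$ |
| Strawman using [5] | $O(kw)$ | $O(N(w+\log^2d))$ | $O(\log d)$ |
| Trefoil | $k(w+\lceil\log\frac dk\rceil+2)+6\kappa$ | $O(Nw+\kappa\log^2N)$ | $O(\log d\log N)$ |

### 5.2 Detailed Construction

The lemmas of this section are proved in Appendix A. Independent calls always run in parallel.

**Ranking short keys.** We need one circuit.

**Lemma 1.** For $f\ge1$ there is a Boolean circuit $\mathsf{Half}$ of size $O(2^f)$ and depth $O(f)$ that takes $2^f$ bits and marks exactly half of the positions, all carrying the same bit.

A *ranking* of $m$ items is a bijection $r$ from the items to $[m]$ under which smaller keys receive smaller ranks. Ties may be broken arbitrarily. The items with a given key occupy an interval of ranks $[\mathrm{lo},\mathrm{hi}]$, which does not depend on the tie-breaking.

> **Algorithm 1: $\mathsf{Rank}$**
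>
> *Input:* $m=2^h$ shared keys of $\ell\le h/10$ bits. *Output:* shared $(\mathrm{lo},\mathrm{hi},r)$ for each item.
>
> 1. Apply a fresh hidden permutation $\pi$ to the keys. Call the new positions *slots*. Run $\mathsf{Split}([m],0)$.
> 2. $\mathsf{Split}(A,t)$ declares $A$ a *block* if $t=\ell$ or $|A|=1$. Otherwise it does the following.
>    - List bit $t$ of the keys in the slots $A$, and apply a fresh hidden permutation $\sigma$ to this list.
>    - Evaluate $\mathsf{Half}$, apply $\sigma^{-1}$ to the marks, and open them. Let $A'$ be the set of marked slots.
>    - Run $\mathsf{Split}(A',t+1)$ and $\mathsf{Split}(A\setminus A',t)$.
> 3. Let $A_1,\dots,A_B$ be the blocks, and let $y_i$ be the shared key in the first slot of $A_i$. Compare all pairs of these keys and compute
> $$\mathrm{lo}_i=\sum_{j:\,y_j<y_i}|A_j|,\qquad \mathrm{hi}_i=-1+\sum_{j:\,y_j\le y_i}|A_j|,\qquad \mathrm{start}_i=\mathrm{lo}_i+\sum_{j<i:\,y_j=y_i}|A_j|.$$
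> 4. Give the $u$-th slot of $A_i$, counting from zero, the triple $(\mathrm{lo}_i,\mathrm{hi}_i,\mathrm{start}_i+u)$. Apply $\pi^{-1}$ to the triples.

**Lemma 2.** $\mathsf{Rank}$ is always correct and is oblivious. It uses $O(mh)$ bits, $O(h^2)$ rounds and $O(h)$ stages.

**Sorting gap-free keys.** A list of keys is *gap-free* if its set of values is $[D]$ for some $D$. Multiplicities are arbitrary. The next algorithm reads such keys in a constant number of digits. As in radix selection, it remembers of the digits already read only where they place an item relative to the bucket boundaries.

> **Algorithm 2: $\mathsf{Sort}$**
>
> *Input:* a gap-free list of $m=2^h$ shared $h$-bit keys. *Output:* a shared ranking.
>
> 1. If $h<30$, compute a ranking with a fixed circuit and return.
> 2. Set $s=\lfloor h/30\rfloor$ and $M=2^{h-s}$. Cut each key into $\lceil h/s\rceil$ digits of $s$ bits, padding with trailing zeros. Give each item the $(s+1)$-bit label $\lambda=0$.
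> 3. For each digit, most significant first, run $\mathsf{Rank}$ on the lexicographically ordered keys $(\lambda,\text{digit})$. Then set each item's label to
> $$\lambda\leftarrow\lfloor\mathrm{lo}/M\rfloor+\lfloor\mathrm{hi}/M\rfloor.$$
> 4. Give each item the bucket number $\lfloor r/M\rfloor$, where $r$ comes from the last pass. Route the original keys by bucket number.
> 5. In each bucket, subtract the smallest key from all keys and keep the low $h-s$ bits. Run $\mathsf{Sort}$ on each bucket.
> 6. Prepend the bucket number to each returned rank. Undo the routing of step 4 on these ranks.

**Lemma 3.** On gap-free inputs, $\mathsf{Sort}$ is always correct and is oblivious. It uses $O(mh)$ bits, $O(h^2)$ rounds and $O(h)$ stages.

**Encoding sparse vectors.** A client chooses indices $z_0<\dots<z_{k-1}$ that cover its support, and writes them in Elias–Fano form [21]. Let $g=\lceil\log(d/k)\rceil$. The encoding consists of:

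- the $k$ values;
- the low $g$ bits of each index;
- a string $y\in\{0,1\}^{2k}$ with ones exactly at the positions $\lfloor z_j/2^g\rfloor+j$, for $j\in[k]$.

These positions are increasing, and they lie in $[2k]$ because $z_j/2^g<k$. The encoding has $L=k(w+g+2)$ bits.

The client derives shares 0 and 1 of its encoding from two fresh seeds, and sends each seed to the two members of the corresponding side. It sends share 2 to $S_1$, which forwards it to $S_2$.

**Aggregating.** The servers decode the indices, sort, and take differences of prefix sums.

> **Algorithm 3: $\mathsf{LinAgg}$**
>
> *Input:* $n$ shared encodings. *Output:* a sharing of $\sum_i\boldsymbol x^{(i)}$.
>
> 1. For each client, compute the integers $o_u=y_0+\dots+y_u$ for $u\in[2k]$. Route the numbers $u+1-o_u$ by the tags $y_uo_u$. Join the number with tag $j+1$ to the $j$-th low part to obtain $z_j$.
> 2. Divide the $nk$ index–value pairs into $\lceil nk/d\rceil$ batches of at most $d$ pairs. Let $m$ be the least power of two with $m\ge2d$. For each batch, do the following.
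>    - Add the marker $(j,0)$ for every $j\in[d]$, and pad to $m$ pairs with copies of $(0,0)$.
>    - Run $\mathsf{Sort}$ on the indices, and route the pairs by rank.
>    - Locally replace the values by their inclusive prefix sums in $\mathbb Z_p$.
>    - By comparing neighbors, give the last pair with index $j$ the tag $j+1$, and give all other pairs the tag 0. Route the prefix sums by these tags.
>    - Let $P_j$ be the prefix sum with tag $j+1$, and let $P_{-1}=0$. The result of the batch is $(P_j-P_{j-1})_{j\in[d]}$.
> 3. Add the results of all batches.

**Lemma 4.** $\mathsf{LinAgg}$ is always correct and is oblivious. It uses $O(W)$ bits, $O(\log^2d)$ rounds and $O(\log d)$ stages. It deals $O(N\log d)$ elements of $\mathbb F_2$ and $O(N)$ elements of $\mathbb Z_p$.

## 6 Basic Design of Trefoil with Semi-Honest Security

We use the training loop of [1, Algorithm 2], with $\mathsf{LinAgg}$ as the aggregation step. Each sampled client checks that the three servers sent the same model. It trains locally, keeps the top $k$ coordinates of its update, clips the result, and submits it in fixed-point form. The servers run $\mathsf{LinAgg}$.

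Each $S_j$ then deals a discrete Gaussian noise vector $\eta_j$, with the same parameters as in Clover. The servers open $\sum_i\boldsymbol x^{(i)}+\eta_0+\eta_1+\eta_2$ and update the model. Dealing the noise and opening the sum cost $O(dw)$ bits.

## 7 Achieving Malicious Security

Clover tests an inner product between the shuffled update and a shuffled MAC key. That test would not realize $\mathcal F_{\rm agg}$. An error added to one coordinate of the shuffled key passes exactly when that coordinate of the update is zero, so the outcome reveals information about the support. Song et al. [18] study related attacks on shuffles. We verify the messages themselves, so that the decision to abort is independent of the inputs.

### 7.1 Verifying Forwarded Shares

The client parses share 2 as the coefficients of a polynomial over $\mathbb F_{2^\kappa}$. It sends $S_2$ a random point and the value of the polynomial there. Server $S_2$ aborts if the forwarded share gives a different value. This adds $2\kappa$ bits to the upload. An altered share passes with probability at most $L2^{-\kappa}$.

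### 7.2 Verifying Multiplications and Permutations

Before every stage of $\mathsf{LinAgg}$, and before its output, the servers check all deals that $\mathsf{LinAgg}$ has made since the previous check. They do so for each dealer $S_j$ and each field $F\in\{\mathbb F_2,\mathbb Z_p\}$. Let $K$ be the smallest extension of $F$ with at least $2^\kappa$ elements. A *coin* is obtained by opening an element of $K$ whose three shares are drawn from the three tapes.

Number the deals $e=1,\dots,E$. Let $z_e$ be the value that $S_j$ should have dealt, and define the error $\varepsilon_e=\mu_e+\rho_e-z_e$. For a public $\gamma\in K$, side $j$ can compute a vector $\mathbf a$ and side $j+1$ a vector $\mathbf b$, both of length $O(E)$, such that
$$\langle\mathbf a,\mathbf b\rangle=\sum_{e=1}^E\gamma^e\varepsilon_e.\tag{1}$$
To see this, expand the right-hand side. It has three kinds of terms.

- A term known to one side is paired with the constant 1 on the other side.
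- A multiplication contributes the cross terms $(-\gamma^ex_j)\,y_{j+1}$ and $(-\gamma^ey_j)\,x_{j+1}$.
- A permutation step contributes $\sum_u(-\gamma^{e(u)})\,v_u$. Here $v$ is the share being permuted, and $e(u)$ numbers the deal at the destination of position $u$. One of the dealer's sides knows the permutation, and hence $e(u)$. The other knows $v$.

> **Algorithm 4: $\mathsf{Check}$ for dealer $S_j$**
>
> 1. Open a coin $\gamma$ and form $\mathbf a,\mathbf b$ as in (1).
> 2. Side $j$ draws $\alpha\in K$ and appends $(\alpha,0)$ to $\mathbf a$. Side $j+1$ draws $\beta\in K$ and appends $(0,\beta)$ to $\mathbf b$. Pad both vectors with zeros to a power-of-two length. Let $t$ be the all-zero sharing.
> 3. While the length exceeds one, split both vectors into left and right halves. Server $S_j$ deals $c_0=\langle\mathbf a_L,\mathbf b_R\rangle$ and $c_2=\langle\mathbf a_R,\mathbf b_L\rangle$. In the next round, open a coin $r$, replacing 0 by 1. Set
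> $$\mathbf a\leftarrow\mathbf a_L+r\mathbf a_R,\qquad \mathbf b\leftarrow r\mathbf b_L+\mathbf b_R,\qquad t\leftarrow c_0+rt+r^2c_2.$$
> 4. Open the remaining scalars $a,b$, and open $t$. Abort unless $t=ab$.

### 7.3 Remark

These checks protect the aggregation. They do not restrict the noise that a malicious server contributes in Section 6. That noise can harm accuracy, although it cannot cancel the honest servers' noise. We do not address noise verification. Since $\mathsf{LinAgg}$ returns an ordinary replicated sharing, any noise protocol for such sharings can follow it.

## 8 Theoretical Analysis of Privacy, Communication, and Convergence

**Theorem 1.** Let $N=nk+d$ and $W=N(w+\log d)$. Given a secure PRG with $\kappa$-bit seeds, Trefoil has the following properties.

- **Privacy.** With the checks of Section 7, the aggregation realizes $\mathcal F_{\rm agg}$ against one malicious server. The simulation error is $O(W)2^{-\kappa}$ plus the advantage of distinguishing the PRG outputs from random. Over any polynomial number of training rounds, that server's view can be simulated from the sampled sets and the round sums perturbed by the two honest servers' noise.
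- **Communication.** In each training round, each client uploads
$$k\big(w+\lceil\log(d/k)\rceil+2\big)+6\kappa\ \text{ bits}.$$
The servers exchange $O(W+\kappa\log d\log N)$ bits in $O(\log d\log N)$ rounds. For $p\ge d$, this is
$$O\big((nk+d)\,w+\kappa\log^2(nk+d)\big)\ \text{ bits}.$$
With semi-honest security, $O(W)$ bits and $O(\log^2d)$ rounds suffice.
- **Convergence.** If all parties follow the protocol, the sequence of models has the same distribution as in Clover's basic design. Every convergence or differential privacy guarantee that holds for that sequence holds for Trefoil.

For the lower bounds, consider any protocol with a fixed schedule of message lengths. The parties have independent private coins, and the servers also have the three independent tapes. Honest executions must always end with a replicated sharing of the sum.

**Theorem 2.** In every such protocol:

1. Each client sends at least $k(w+\log(d/k)-1)$ bits.
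2. If the view of each single server is distributed independently of the inputs, the total communication is at least $(d\log p)/6$ bits.

By part 1, our upload exceeds the minimum by at most $4k+6\kappa$ bits. For $p\ge d$ and $nk\ge d$, part 1 also shows that the total $O(Nw)$ is optimal, whatever cryptographic assumptions are used.

With uniform tapes and clients that send all shares explicitly, our semi-honest protocol is perfectly private and still costs $O(W)$ bits. Hence, for $p\ge d$, perfectly private sparse aggregation in this model has total communication $\Theta((nk+d)w)$ for all $n,k,d$.

Theorem 1 is proved in Appendices B and C, and Theorem 2 in Appendix D.

## 9 Conclusion and Discussion

Three servers can add sparse vectors with secret supports at a cost proportional to the length of the input and output, even when one server is malicious. It remains open whether this is possible in a constant number of rounds, or with constants small enough for practice. Our sort relies on gap-free keys and is not stable, so it does not settle the cost of general secure sorting. It also consumes more pairwise randomness than it communicates. We do not know how to obtain linear cost when that randomness must be transmitted.

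## References

[1] S. Xu, Y. Zheng, Z. Hua. Harnessing sparsification in federated learning: A secure, efficient, and differentially private realization. CCS 2025. arXiv:2511.07123.

[2] F. Kato, Y. Cao, M. Yoshikawa. OLIVE: Oblivious federated learning on trusted execution environment against the risk of sparsification. PVLDB, 2023.

[3] E. Boyle, N. Gilboa, Y. Ishai. Function secret sharing: Improvements and extensions. CCS 2016.

[4] H. Asi, V. Feldman, H. Keller, G. N. Rothblum, K. Talwar. PREAMBLE: Private and efficient aggregation via block sparse vectors. arXiv:2503.11897.

[5] G. Asharov, K. Hamada, D. Ikarashi, R. Kikuchi, A. Nof, B. Pinkas, K. Takahashi, J. Tomida. Efficient secure three-party sorting with applications to data analysis and heavy hitters. CCS 2022.

[6] H. Tang, J. Zhu, X. Tang. Secure aggregation with top-K sparsification in decentralized federated learning. arXiv:2606.10780.

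[7] J. Bell, A. Gascón, B. Ghazi, R. Kumar, P. Manurangsi, M. Raykova, P. Schoppmann. Distributed, private, sparse histograms in the two-server model. CCS 2022.

[8] K. Nayak, X. S. Wang, S. Ioannidis, U. Weinsberg, N. Taft, E. Shi. GraphSC: Parallel secure computation made easy. IEEE S&P 2015.

[9] G. Asharov, K. Hamada, D. Ikarashi, R. Kikuchi, A. Nof, B. Pinkas, J. Tomida. Secure statistical analysis on multiple datasets: Join and group-by. IACR ePrint 2024/141.

[10] Ş. S. Mağara, A. B. Ünal, M. Akgün. Efficient helper-assisted three-party sorting for 2-out-of-2 additive sharing. arXiv:2612.19891.

[11] T. Liu et al. SafeStats: Efficient 2PC protocols for data statistic-related functions. arXiv:2607.25430.

[12] K. Hamada, R. Kikuchi, D. Ikarashi, K. Chida, K. Takahashi. Practically efficient multi-party sorting protocols from comparison sort algorithms. ICISC 2012.

[13] M. Blunk, P. Bunn, S. Dittmer, S. Lu, R. Ostrovsky. Linear-time secure merge in O(loglog n) rounds. ITC 2025.

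[14] B. Hemenway Falk, D. Noble, R. Ostrovsky. MetaDORAM: Info-theoretic distributed ORAM with less communication. ITC 2025.

[15] D. Boneh, E. Boyle, H. Corrigan-Gibbs, N. Gilboa, Y. Ishai. Zero-knowledge proofs on secret-shared data via fully linear PCPs. CRYPTO 2019.

[16] E. Boyle, N. Gilboa, Y. Ishai, A. Nof. Practical fully secure three-party computation via sublinear distributed zero-knowledge proofs. CCS 2019.

[17] J. Bootle, A. Cerulli, P. Chaidos, J. Groth, C. Petit. Efficient zero-knowledge arguments for arithmetic circuits in the discrete log setting. EUROCRYPT 2016.

[18] X. Song, D. Yin, J. Bai, C. Dong, E.-C. Chang. Secret-shared shuffle with malicious security. NDSS 2024.

[19] T. Araki, J. Furukawa, Y. Lindell, A. Nof, K. Ohara. High-throughput semi-honest secure three-party computation with an honest majority. CCS 2016.

[20] S. Laur, J. Willemson, B. Zhang. Round-efficient oblivious database manipulation. ISC 2011.

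[21] P. Elias. Efficient storage and retrieval by content and address of static files. JACM, 1974.

[22] R. E. Ladner, M. J. Fischer. Parallel prefix computation. JACM, 1980.

## Appendix A. Proofs of Lemmas 1–4

We use some standard facts about circuits. A network of $t$ ripple-carry adders on $b$-bit numbers, with at most $D$ adders on any path, has size $O(tb)$ and depth $O(D+b)$. The depth bound holds because the bit position never decreases along a path. The prefix network of [22] uses $O(t)$ additions in $O(\log t)$ layers. All prefix sums of $t$ numbers, with $b$-bit results, therefore take size $O(tb)$ and depth $O(\log t+b)$. A tree of adders of increasing width counts the ones among $t$ bits in size $O(\sum_i it/2^i)=O(t)$ and depth $O(\log t)$.

Obliviousness composes. Each subprogram draws fresh permutations. Conditioned on all earlier randomness, its input is fixed, so its opened values have their prescribed distribution. The lists opened by different calls are therefore independent. Running calls in parallel only interleaves these lists.

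### A.1 Proof of Lemma 1

Let $H=2^{f-1}$. Count the ones and determine a majority bit. Let $v$ be the indicator string of the positions that carry this bit. It has at least $H$ ones, and we mark the first $H$ of them.

Cut $v$ into chunks of $f$ positions, padding the last with zeros. Count the ones in each chunk. By prefix sums, compute the number $c_i$ of ones before chunk $i$. This takes size $O(\lceil2^f/f\rceil f)=O(2^f)$.

In a chunk with $c_{i+1}<H$, mark every one. In a chunk with $c_i\ge H$, mark nothing. Exactly one chunk satisfies $c_i<H\le c_{i+1}$. Extract its contents and its count $c_i$ by multiplying every chunk and count by the indicator of this condition and taking the XOR. Compute the inclusive prefix counts in the extracted chunk, starting from $c_i$, and mark the ones whose count is at most $H$. This takes size $O(f^2)=O(2^f)$. Write these marks back using the same indicators.

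There are constantly many steps, each of size $O(2^f)$ and depth $O(f)$. ∎

### A.2 Proof of Lemma 2

*Correctness.* In every call $\mathsf{Split}(A,t)$, the size $|A|$ is a power of two and the keys in $A$ agree on bits $0,\dots,t-1$. This follows by induction from Lemma 1. Each block thus has a single key value. Steps 3 and 4 assign the ranks obtained by ordering the blocks by $(y_i,i)$, together with the correct interval endpoints.

*Cost.* The recursion tree and the sizes of its sets depend only on $h$ and $\ell$. Its number of leaves satisfies
$$B(h,\ell)=B(h-1,\ell-1)+B(h-1,\ell),\qquad B(0,\ell)=B(h,0)=1.$$
By Pascal's rule and the entropy bound for binomial sums,
$$B=\sum_{i\le\ell}\binom hi\le2^{H_2(1/10)\,h}\le\sqrt m,$$
since the binary entropy $H_2(1/10)$ is less than $0.47$.

The tree has at most $h$ levels of splits, and the sets on each level are disjoint. A split of $A$ permutes two strings of $|A|$ bits, evaluates $\mathsf{Half}$, and opens $|A|$ bits. Each level therefore costs $O(m)$ bits, $O(h)$ rounds and one stage. Step 3 has size $O(B^2h)=O(mh)$ and depth $O(h)$. The initial permutation and step 4 cost $O(mh)$ bits and $O(h)$ rounds.

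*Obliviousness.* Fix the keys. For a node $\nu$ of the tree, let $A_\nu$ be its set of slots and $I_\nu=\pi^{-1}(A_\nu)$ its set of original items.

Condition on $\pi$ and on all earlier splits. The fresh permutation $\sigma$ presents the items of $I_\nu$ to $\mathsf{Half}$ in uniformly random order. The distribution of the set of marked *items* thus depends only on $I_\nu$ and the keys, and not on $\pi$. By induction over the nodes, the whole family $(I_\nu)_\nu$ is independent of $\pi$.

Now condition on this family. The permutation $\pi$ is still uniform. The leaf sets $A_\nu=\pi(I_\nu)$ therefore form a uniformly random ordered partition of $[m]$ with the prescribed sizes. This partition determines all opened marks, and it can be sampled without the keys. ∎

### A.3 Proof of Lemma 3

Let $h\ge30$. Then $h\le30s+29\le59s$, so step 3 makes at most 59 passes. Labels are at most $2(2^s-1)$ and fit in $s+1$ bits. The keys given to $\mathsf{Rank}$ have $2s+1\le3s\le h/10$ bits, so Lemma 2 applies.

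Each bucket has exactly $M$ items, because $r$ is a bijection. We claim that an item with a smaller key never lies in a later bucket.

In pass $j$, call the items with a common pair $(\lambda,\text{digit})$ a *class*. For an item $u$ whose class has rank interval $[\mathrm{lo},\mathrm{hi}]$, define the interval of buckets
$$J_j(u)=\big[\lfloor\mathrm{lo}/M\rfloor,\ \lfloor\mathrm{hi}/M\rfloor\big].$$
If that class precedes a class with rank interval $[\mathrm{lo}',\mathrm{hi}']$, then
$$\lfloor\mathrm{lo}/M\rfloor\le\lfloor\mathrm{hi}/M\rfloor\le\lfloor\mathrm{lo}'/M\rfloor\le\lfloor\mathrm{hi}'/M\rfloor.\tag{2}$$
Hence the new labels are nondecreasing along the classes. Two distinct classes receive the same label only if all four numbers in (2) are equal.

Let $G$ be the set of items that receive the same new label as $u$. It is a run of consecutive classes, all with bucket interval $J_j(u)$. The label is the leading part of the next key, so $G$ occupies the same ranks in pass $j+1$ as in pass $j$. The next class of $u$ is a subset of $G$. Therefore
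$$J_{j+1}(u)\subseteq J_j(u).\tag{3}$$

Suppose the key of $u$ is smaller than that of $v$, and that they first differ in digit $j$. The two items share a class in all earlier passes, so they enter pass $j$ with equal labels. The class of $u$ then precedes that of $v$, and (2) gives $\max J_j(u)\le\min J_j(v)$. By (3), their final buckets lie in $J_j(u)$ and $J_j(v)$ respectively. This proves the claim.

Now suppose one bucket contains keys $z<z''$, and let $z<z'<z''$. Some item has key $z'$, because the input is gap-free. By the claim, that item lies in the same bucket. The keys of a bucket thus form an interval of at most $M$ integers. After the minimum is subtracted, they are gap-free and fit in $h-s$ bits. Correctness follows by induction on $h$.

The only openings occur in $\mathsf{Rank}$, in the recursive calls, and in step 4. In step 4 every bucket number occurs exactly $M$ times. So $\mathsf{Sort}$ is oblivious.

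The minima are computed by tournaments of total size $O(mh)$ and depth $O(h^2)$. Apart from recursion, a call therefore uses $O(h)$ bits per item, $O(h^2)$ rounds and $O(h)$ stages. The recursive calls partition the items and have parameter $h-s\le\frac{58}{59}h$. The base case has constant size. Summing the geometric series gives the three bounds. ∎

### A.4 Proof of Lemma 4

At position $u=\lfloor z_j/2^g\rfloor+j$ we have $o_u=j+1$ and $u+1-o_u=\lfloor z_j/2^g\rfloor$. Step 1 therefore recovers the indices. The markers make each batch gap-free with key set $[d]$. After sorting, $P_j$ is the sum of all values in the batch with index at most $j$. The differences are the coordinates of the batch's sum.

Outside $\mathsf{Sort}$ there are three routings, each with a fixed multiset of tags:

- $1,\dots,k$ and $k$ zeros, in step 1;
- $0,\dots,m-1$, for the ranks;
- $1,\dots,d$ and $m-d$ zeros, for the ends of runs.

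Together with Lemma 3, this proves obliviousness.

Step 1 deals and opens $O(k\log(2k))$ bits per client, in $O(\log(2k))$ rounds. Since $m<4d$, each batch deals and opens $O(d\log d)$ bits and deals $O(d)$ elements of $\mathbb Z_p$. The latter count holds because values take part in only two routings and never enter $\mathsf{Sort}$. There are at most $nk/d+1$ batches, and they run in parallel. The stated totals follow. ∎

## Appendix B. Proof of Theorem 1

### B.1 Proof of Privacy

Appendix C shows that the aggregation realizes $\mathcal F_{\rm agg}$. By sequential composition, we may replace each aggregation by that functionality. It remains to simulate the noise step.

The only deal message that $S_c$ receives there comes from $S_{c+1}$. It is masked by a fresh pad from $R_{c+2}$, so the simulator sends a uniform vector. The simulator computes the adversary's noise $\eta_c$ from the adversary's message and pad. Adding $\eta_c$ to the given noisy sum yields the value to be opened. That value and the two shares belonging to $S_c$ determine the missing share. ∎

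### B.2 Proof of Communication

A client sends $L$ bits, four copies of seeds, and a $2\kappa$-bit fingerprint. This is $L+6\kappa$ bits.

Forwarding costs $nL=O(W)$ bits. By Lemma 4, $\mathsf{LinAgg}$ costs $O(W)$ bits and $O(\log^2d)$ rounds. The noise step costs $O(dw)$ bits. This gives the semi-honest bounds.

There are $O(\log d)$ checks. Each covers $O(N\log d)$ deals and so has $O(\log N)$ folding steps. A folding step costs $O(\kappa+w)$ bits and $O(1)$ rounds. The checks thus add $O((\kappa+w)\log d\log N)$ bits and $O(\log d\log N)$ rounds. The part proportional to $w$ is $O(W)$, since $\log d\log N=O(N)$. ∎

### B.3 Proof of Convergence

Give Trefoil and Clover the same initial model, sampled sets, local training randomness and noise vectors. Both compute the exact sum in $\mathbb Z_p$ in every round; for Trefoil this is Lemma 4. By induction on the round, their models are identical. ∎

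## Appendix C. Security Analysis

Let $S_c$ be corrupted. First replace $R_{c+2}$, and the expansions of all client seeds unknown to $S_c$, by uniform randomness. This costs the PRG advantage. Making each of the $O(W)$ uniform choices from $\kappa$ extra bits adds bias $O(W)2^{-\kappa}$ in total. From now on these choices are exactly uniform.

Every side has an honest member. By the *data of a side* we mean the copy held by its honest members. The two members of side $c+2$ are both honest and agree. In an opening, an honest server needs a copy of its missing share from the other honest server. It therefore either aborts or obtains the sum of the three sides' shares.

**Soundness.** One folding step gives
$$\langle\mathbf a_L+r\mathbf a_R,\ r\mathbf b_L+\mathbf b_R\rangle=\langle\mathbf a_L,\mathbf b_R\rangle+r\langle\mathbf a,\mathbf b\rangle+r^2\langle\mathbf a_R,\mathbf b_L\rangle.$$
Let $\Delta=t-\langle\mathbf a,\mathbf b\rangle$. The step replaces $\Delta$ by $\delta_0+r\Delta+r^2\delta_2$, where $\delta_0$ and $\delta_2$ are the errors in the dealt values $c_0$ and $c_2$.

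An honest dealer holds the data of both of its sides, so all its errors are zero. Its check ends with $t=ab$, whatever the adversary sent earlier.

Suppose the dealer is $S_c$ and some $\varepsilon_e$ is non-zero. The errors are fixed before $\gamma$ is opened, so (1) vanishes with probability at most $E/|K|$. Likewise, $\delta_0$ and $\delta_2$ are fixed before $r$ is opened. If $\Delta\ne0$, the new value is a non-zero polynomial in $r$ of degree at most two. Each value of $r$ has probability at most $2/|K|$, so the polynomial vanishes with probability at most $4/|K|$. If $\Delta\ne0$ at the end, both honest servers abort.

Call an execution *bad* if an altered forwarded share is accepted, or if an honest server completes a check that covers an incorrect deal without aborting. By the bounds above and Section 7.1, this has probability $O(W)2^{-\kappa}$.

If $S_2$ rejects a forwarded share, the other honest server aborts at the first coin. Hence, in an execution that is not bad, the following holds whenever an honest server takes part in a stage of $\mathsf{LinAgg}$ or produces output. The shared values computed so far are those of a correct run on the true inputs with the chosen hidden permutations.

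**Simulator.** The simulator samples the tapes and client seeds known to $S_c$, and runs the adversary. It maintains the data of sides $c$ and $c+1$. These are determined by that randomness and by the messages $S_c$ sends and receives. It produces the incoming messages as follows.

1. If $S_c$ holds share 2 of the inputs, that share is chosen uniformly. Fingerprints are generated from it as in the protocol.
2. Every deal message from $S_{c+1}$ is chosen uniformly. No other deal message reaches $S_c$.
3. For an opening with value $v$, the simulator sends $v-v_c-v_{c+1}$ as the missing share. It chooses $v$ as follows.
   - Coins are uniform.
   - The openings of $\mathsf{LinAgg}$ are read from one sample of the distribution in Lemma 4.
   - In a check of $S_c$, it knows $a$ and $b$. It also knows $t$, because $t_{c+2}=0$.
   - In a check of an honest dealer, one of $a,b$ belongs to side $c+2$ and is chosen uniformly. The other is known, and $t=ab$.

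The simulator can evaluate every test made by an honest server, so it stops that server's messages at the correct time. It can also recognize a bad execution, in which case it halts. Otherwise it ends by giving $\mathcal F_{\rm agg}$ the output shares $c,c+1$ and the list of honest servers that aborted.

**Indistinguishability.** Halt the real execution too when it becomes bad. We show that the two experiments are then identically distributed.

If $S_c$ sees share 2 of an input, that share is masked by a uniform share that $S_c$ does not see. Next, each deal message from $S_{c+1}$ has the form $z-\rho$, where $\rho$ is a fresh element of $R_{c+2}$ and $z$ is determined before $\rho$ is drawn. With all other randomness fixed, these pads and messages determine each other step by step. We may therefore sample the messages uniformly and independently, and define the pads from them.

After this change of variables, $R_{c+2}$ affects the adversary's view only through opened values. Each coin contains a fresh uniform share. In a check of an honest dealer, the final scalar of side $c+2$ contains that side's mask, $\alpha$ or $\beta$. The coefficient of the mask is a product of non-zero coins. The mask affects neither the earlier view nor the other terms of this scalar, so the scalar is uniform. We showed above that $t=ab$.

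These statements hold for every fixed choice of the hidden permutations, and those permutations are uniform given $R_c$ and $R_{c+1}$. The values opened by $\mathsf{LinAgg}$ form a prefix of the list opened in a correct run. That list depends only on the inputs and the hidden permutations. It is thus independent of the uniform quantities above, and by Lemma 4 it has the distribution that the simulator samples.

The views and aborts therefore agree. In both experiments, output share $c+2$ is the true sum minus shares $c$ and $c+1$, so the honest outputs agree as well. Restoring the bad executions changes the distribution by $O(W)2^{-\kappa}$.

For a semi-honest server, the checks can be omitted and no execution is bad. With uniform tapes and explicit input shares, the simulation is then perfect. ∎

## Appendix D. Proof of Theorem 2

**Part 1.** Fix all randomness, and set the other clients' inputs to zero. Suppose two inputs of the remaining client cause it to send the same messages. The servers then have the same views and output the same sum, so the two inputs are equal. There are $\binom dk(p-1)^k$ vectors with exactly $k$ non-zero entries. The bound follows from $\binom dk\ge(d/k)^k$ and $p-1\ge2^{w-1}$.

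**Part 2.** Let $X_0,X_1,X_2\in\mathbb Z_p^d$ be the output shares, and let $\boldsymbol x$ be the sum of the inputs. Server $S_0$ sees $X_0$, and server $S_1$ sees $X_1+X_2=\boldsymbol x-X_0$. Neither distribution depends on the inputs. Comparing $\boldsymbol x=0$ with each unit vector shows that the distribution of $X_0$ is invariant under translation by every unit vector. It is therefore uniform, and $H(X_0)=d\log p$.

Now set all inputs to zero. Let $\tau$ be the transcript of all messages and $C$ its length. Let $U$ consist of $R_1$ and the private coins of $S_0$. Let $V$ consist of $R_2$ and the private coins of $S_2$.

Both $S_0$ and $S_2$ output $X_0$, so $X_0$ is a function of $(R_0,U,\tau)$ and also of $(R_0,V,\tau)$. Since $R_0$, $U$ and $V$ are independent,
$$H(X_0\mid R_0,\tau)\le I(U;V\mid R_0,\tau)\le I(U;V\mid R_0)+H(\tau)\le C.$$
Hence $H(X_0\mid R_0)\le2C$. By symmetry, $H(X_j\mid R_j)\le2C$ for each $j$. Since $X_0=-X_1-X_2$, we also have $H(X_0\mid R_1,R_2)\le4C$.

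Finally, the independence of $R_0$ and $(R_1,R_2)$ gives
$$H(X_0)\ge I(X_0;R_0)+I(X_0;R_1,R_2)\ge2H(X_0)-6C.$$
Therefore $6C\ge H(X_0)=d\log p$. ∎
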